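\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\title{On Tight Anytime Convergence Rates of Without-replacement SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the last iterate of without-replacement SGD on sums of $n$ convex $L$-smooth functions when the number $K$ of epochs is not known in advance.
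We determine, up to universal constants, the worst-case error of every step-size schedule that is constant within epochs, non-increasing and small (at most of order $1/(nL\log k)$ in epoch $k$, and below a noise threshold).
This error equals the classical bound for the averaged iterate, with no logarithmic factor.
Our lower bounds cover deterministic schedules that may change at every iteration, and they give the price of not knowing $K$ in three settings.
For convex costs, a vanishing rate $\varphi(K)K^{-2/3}$ with $\varphi$ non-decreasing is attained by a single schedule if and only if $\sum_K 1/(K\varphi(K)^3)<\infty$.
For strongly convex costs with condition number $\kappa$, the price is a universal constant after $\tilde O(\kappa)$ epochs.
For quadratics with a common Hessian and $n\ge2\kappa$, it is a factor of order $\min\{K,\kappa\}^2$, paid at infinitely many $K$.
The last two statements concern steps at most $2/L$, $\kappa\ge512$, and an initial point not too close to the optimum.
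\end{abstract}

\section{Introduction}
Without-replacement SGD, or random reshuffling, minimizes a finite sum
\begin{equation}
F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\re^d,
\end{equation}
in epochs. Each epoch draws a fresh random order of the components and takes one gradient step on each of them.
The early non-asymptotic analyses~\cite{HS,NJN,RGP} use a constant step size tuned to the number $K$ of epochs, and their rates carry logarithmic factors.
Ahn and Sra~\cite{AS} (see also~\cite{AYS}) use decreasing step sizes instead. They obtain $O(1/(nK^2))$ for strongly convex costs and $O(1/(nK)^2+1/(nK^3))$ for quadratic costs.
Their schedule is also \emph{anytime}: it does not depend on $K$, so one run carries a guarantee after every epoch.

This does not settle how good an anytime schedule can be.
The constants in~\cite{AS} grow like $\kappa^4$ and $\kappa^6$, where $\kappa=L/\mu$ is the condition number.
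Moreover, the lower bounds used there for comparison~\cite{SS20,RGP} assume a constant step size, so they do not apply to the schedule being analyzed.
Later work has sharpened both sides. Let $\sigma^2$ be the gradient variance at the optimum and $D$ the initial distance.
\begin{enumerate}
\item For convex costs and a constant step $\eta\lesssim 1/(nL)$, the \emph{averaged} iterate has error $O(D^2/(\eta nK)+\eta^2nL\sigma^2)$~\cite{MKR}.
Liu~\cite{Liu} extends this bound to large and varying steps, and proves that it is tight for constant steps.
For the \emph{last} iterate, Liu and Zhou~\cite{LZ} and Cai and Diakonikolas~\cite{CD} obtain the same bound up to a logarithmic factor, and Chen and Zhang~\cite{CZ} and Liu, Guo and Han~\cite{LGH} give last-iterate bounds with logarithmic factors for large steps.
For strongly convex costs, \cite{LZ} proves the rate $\tilde O(L\sigma^2/(\mu^2nK^2))$.
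\item Lower bounds with sharp dependence on $\kappa$ are due to Safran and Shamir~\cite{SS21} for quadratics and to Cha, Lee and Yun~\cite{CLY} in general.
Like all lower bounds for smooth strongly convex sums tabulated in the recent survey~\cite[Table 3]{Emm}, they assume a constant step size.
\end{enumerate}
Two questions remain.
\begin{itemize}
\item What is the worst-case error of the last iterate under a \emph{given} schedule? In particular, is the logarithm really there when the steps are not driven to zero at a known final epoch?
\item How much does the best anytime schedule lose against the best schedule that knows $K$?
\end{itemize}
We answer the first question for small non-increasing steps, and the second for the three classes in Table~\ref{table}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|}
\hline
\multicolumn{3}{|c|}{Convex costs, \quad $R^*_K:=(L\sigma^2D^4/(nK^2))^{1/3}$}\\ \hline\hline
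Upper bound in \cite{LZ} & $\tilde O(R_K^*)$ & constant step, large $K$\\
Lower bounds in \cite{CLY,Liu} & $\Omega(R_K^*)$ & constant step, large $K$\\ \hline
Theorem~\ref{thm:convex}, $K$ known & $\Theta(R_K^*)$ & large $K$; a constant step attains it\\
Theorem~\ref{thm:convex}, anytime & $O(\varphi(K)R_K^*)$ & iff $\sum_K 1/(K\varphi(K)^3)<\infty$\\ \hline\hline
\multicolumn{3}{|c|}{Strongly convex costs}\\ \hline\hline
Upper bound in \cite{LZ} & $\tilde O\big(\frac{L\sigma^2}{\mu^2nK^2}\big)$ & $K\gtrsim\kappa$\\
Lower bound in \cite{CLY} & $\Omega\big(\frac{L\sigma^2}{\mu^2nK^2}\big)$ & constant step, $K\gtrsim\kappa$\\ \hline
Theorem~\ref{thm:strong}, $K$ known or anytime & $\Theta\big(\frac{L\sigma^2}{\mu^2nK^2}\big)$ & $K\ge K_0=\tilde O(\kappa)$\\ \hline\hline
\multicolumn{3}{|c|}{Quadratics with a common Hessian}\\ \hline\hline
Theorem~\ref{thm:quad}, $K$ known & $\Theta\big(\frac{\sigma^2}{\mu nK^3}\big)$ & $n\ge2\kappa$, $K\ge n\mu^2D^2/\sigma^2$\\
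Theorem~\ref{thm:quad}, anytime & $\Theta\big(\frac{\sigma^2\min\{K,\kappa\}^2}{\mu nK^3}\big)$ & same; tight infinitely often\\ \hline
\end{tabular}
\caption{Expected suboptimality for convex $L$-smooth components. Our results concern the last iterate.
For convex costs, our lower bounds allow all nonnegative steps, and $\varphi$ is non-decreasing with $\varphi(K)=o(K^{2/3})$.
In the other two blocks, they allow all steps in $[0,2/L]$ and assume $\kappa\ge512$ and $D^2\ge\sigma^2/(n\mu^2)$.}
\label{table}
\end{table}

\subsection{Summary of our main results}
Let $h_k$ be the sum of the step sizes in epoch $k$.
Suppose that the steps are constant within epochs and non-increasing, and that $h_k\le\min\{1/(6L\log(k+2)),\,D\sqrt n/\sigma\}$.
Theorem~\ref{thm:every} shows that, for every $K\ge1$, the worst-case error of the last iterate on convex costs is
\begin{equation}\label{eq:law}
\Theta\left(\frac{D^2+\frac{L\sigma^2}{n}\sum_{k\le K}h_k^3}{1/L+\sum_{k\le K}h_k}\right).
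\end{equation}
Two ideas are behind this formula.

The upper bound rests on a change of the cost function (Section~\ref{sec:smooth}).
An epoch behaves like a gradient step on a convex \emph{smoothed cost}, with a relative error but with no additive error.
Since the logarithm comes from accumulating additive errors, it disappears.

The lower bound uses a convex cost that records the fluctuations inside epochs (Section~\ref{sec:converse}).
It has one slow coordinate for each scale of $h_k$. Every epoch pushes the coordinate of its scale away from the optimum, and later epochs cannot undo this.
The construction works for arbitrary schedules.

These tools give the first two blocks of Table~\ref{table}.
The third block rests on a separate observation: no choice of steps within an epoch cancels the noise at two different curvatures.
Thus not knowing $K$ costs the most on the easiest class.
Safran and Shamir~\cite{SS21} conjectured that varying step sizes do not improve on their lower bound for quadratics.
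Theorem~\ref{thm:quad} shows that its term $\frac{\sigma^2}{\mu nK}\min\{1,\kappa^2/K^2\}$ does bind anytime schedules, at infinitely many epochs.

\subsection{Other related work}
For nonsmooth costs the last iterate does lose a logarithm under standard steps~\cite{HLPR,ZG}.
A known horizon removes it~\cite{JNN,ZG}, but every anytime schedule loses a polylogarithmic factor~\cite{KS}, even under strong convexity~\cite{SC}.
For with-replacement SGD on smooth convex costs, Li, Chen and Wang~\cite{LCW} characterize time-uniform rates by a series of reciprocal squares. This is the closest precedent for the test in Theorem~\ref{thm:convex}.
In our setting the noise of an epoch with equal steps cancels to first order, so the lower bound needs a nonlinear mechanism.
Li~\cite{Li} extends the anytime rate for quadratics to costs with a Lipschitz Hessian.

Our proofs borrow several ideas.
Subtracting partial sums of the gradients at the optimum goes back to~\cite{MKR}, and a shadow sequence underlies the last-iterate analysis of~\cite{LGH}.
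That SGD follows a smoothed or modified cost is a theme of~\cite{KLY,SDBD}.
Lemma~\ref{lem:tail} is a version of the suffix argument of~\cite{SZ}; relative errors in such arguments also appear in~\cite{LZ,CD,ASSK}.
Using non-constant curvature to turn fluctuations into drift is the idea behind the lower bounds of~\cite{RGP,CLY}.

\subsection{Problem setup and notation}
Fix $n\ge2$ and $L,\sigma,D>0$.
A \emph{schedule} is a deterministic array $\eta=(\eta_{k,i})_{k\ge1,\,1\le i\le n}$ of nonnegative numbers. It may depend on the parameters of the problem class, but not on the instance.
Let $\pi_1,\pi_2,\dots$ be independent uniform permutations of $\{1,\dots,n\}$. Starting from $y_0$, epoch $k$ sets $x_{k,0}=y_{k-1}$, runs
\[
x_{k,i}=x_{k,i-1}-\eta_{k,i}\nabla f_{\pi_k(i)}(x_{k,i-1}),\qquad i=1,\dots,n,
\]
and outputs $y_k=x_{k,n}$. We write
\[
h_k:=\sum_{i=1}^n\eta_{k,i},\qquad H_K:=\sum_{k=1}^Kh_k,\qquad \nu:=\frac{\sigma^2}{n}.
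\]
We call $h_k$ the \emph{mass} of epoch $k$. The mass of a set of epochs is the sum of their masses.

\begin{definition}
For $0\le\mu\le L$, the class $\FF_\mu$ contains all instances, in any dimension, in which every $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex with a minimizer $x^*$, $\frac1n\sum_i\norm{\nabla f_i(x^*)}^2\le\sigma^2$, and $\norm{y_0-x^*}\le D$.
In the subclass $\QQ_\mu$, the $f_i$ are quadratics with a common Hessian.
\end{definition}
\begin{definition}
The \emph{risk} of a schedule on a class $\mathcal C$ is $R_K(\mathcal C):=\sup_{\mathcal C}\E[F(y_K)-F(x^*)]$.
\end{definition}
\begin{definition}
A schedule is \emph{monotone} if $\eta_{k,i}=h_k/n$ for all $k,i$ and $h_1\ge h_2\ge\dots>0$.
\end{definition}
We normalize $x^*=0$ and $F(x^*)=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $\log$ is the natural logarithm.

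\section{Preliminaries: three elementary facts}
First, if $g\ge0$ is $L$-smooth, then
\begin{equation}\label{eq:sqrt}
\norm{\nabla g(x)}^2\le2Lg(x)\qquad\text{and}\qquad\sqrt{g(y)}\le\sqrt{g(x)}+\sqrt{L/2}\,\norm{y-x}.
\end{equation}
The first bound follows from $g(x-\nabla g(x)/L)\ge0$. The second follows by inserting the first into $g(y)\le g(x)+\inp{\nabla g(x)}{y-x}+\frac L2\norm{y-x}^2$.

Second, for $w\in\re^n$ with mean $\bar w$, let $Pw:=w-\bar w\mathbf 1$.
Let the vectors $b_1,\dots,b_n$ sum to zero, let $\pi$ be a uniform permutation, and put $S_i:=\sum_{j\le i}b_{\pi(j)}$. Then
\begin{equation}\label{eq:var}
\E\Big\|\sum_iw_ib_{\pi(i)}\Big\|^2=\frac{\norm{Pw}^2}{n-1}\sum_i\norm{b_i}^2,
\qquad
\frac1n\sum_{i=0}^{n-1}\E\norm{S_i}^2=\frac{n+1}{6n}\sum_i\norm{b_i}^2.
\end{equation}
The first identity follows from $\E\inp{b_{\pi(i)}}{b_{\pi(j)}}=-\sum_t\norm{b_t}^2/(n(n-1))$ for $i\ne j$. The second follows by taking $w$ to be the indicator of a prefix.

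Third, consider scalar components $f_i(z)=\frac\lambda2z^2+b_iz$ with $\sum_ib_i=0$. Define $w_k(\lambda)\in\re^n$ by $w_{k,i}(\lambda):=\eta_{k,i}\prod_{j>i}(1-\lambda\eta_{k,j})$. Unrolling one epoch and using \eqref{eq:var} gives
\begin{equation}\label{eq:scalar}
\E y_k^2=\prod_{i=1}^n(1-\lambda\eta_{k,i})^2\cdot\E y_{k-1}^2+\frac{\sum_ib_i^2}{n-1}\,\norm{Pw_k(\lambda)}^2 .
\end{equation}
All our hard instances use numbers $\zeta_1,\dots,\zeta_n$ of which $\lfloor n/2\rfloor$ equal $1$, as many equal $-1$, and one equals $0$ if $n$ is odd.
Take $b_i=\sigma\zeta_i$ and $y_0=D$. If $\lambda>0$, $\mu\le\lambda\le L$ and $\lambda\eta_{k,i}\le\frac12$ in all epochs $k\le K$, then $1-\lambda\eta_{k,i}\ge e^{-2\lambda\eta_{k,i}}$, and therefore
\begin{equation}\label{eq:Q}
R_K(\QQ_\mu)\ge\frac\lambda2\Big[D^2e^{-4\lambda H_K}+\sigma^2\sum_{k=1}^Ke^{-4\lambda(H_K-H_k)}\norm{Pw_k(\lambda)}^2\Big].
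\end{equation}

\section{Limitations of the existing last-iterate argument}\label{sec:limit}
This section is motivation and is not used in the proofs.
Up to terms that can be absorbed, the known per-epoch bounds for small steps read
\[
\E\norm{y_k-v}^2\le\E\norm{y_{k-1}-v}^2-2h_k\,\E[F(y_k)-F(v)]+O(L\nu h_k^3).
\]
Taking $v=x^*$ gives a bound of the form \eqref{eq:law} for an average of the iterates.
To reach the last iterate, one also takes $v$ to be earlier iterates, or averages of them. The additive error is then paid again at every time scale, and it accumulates to
\[
\sum_{k\le K}\frac{L\nu h_k^3}{h_k+\dots+h_K}.
\]
For a constant mass $h$ this is of order $L\nu h^2\log K$.
Letting $h_k$ decay to zero at epoch $K$ removes the logarithm~\cite{JNN,ZG}, but this requires knowing $K$.
We will remove the additive error itself.

\section{A smoothed cost: a per-epoch bound without additive error}\label{sec:smooth}
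Let $b_i:=\nabla f_i(0)$ and $g_i(x):=f_i(x)-f_i(0)-\inp{b_i}{x}$. The $g_i$ are convex, nonnegative and $L$-smooth, and their average is $F$. For $h\ge0$ define
\[
\Phi_h(y):=\E_\pi\,\frac1n\sum_{i=1}^ng_{\pi(i)}\Big(y-\frac hnS_{i-1}\Big),\qquad \rho:=\sqrt{L\nu/8}.
\]
Note that $\Phi_0=F$. The four lemmas of this section and the next are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Smoothed cost]\label{lem:smooth}
For every instance in $\FF_0$ the following hold.
\begin{enumerate}
\item[(a)] $\big|\sqrt{\Phi_h(y)}-\sqrt{\Phi_{h'}(y)}\big|\le\rho|h-h'|$ for all $y$ and all $h,h'\ge0$. In particular, $\Phi_h(0)\le\rho^2h^2$.
\item[(b)] If $\eta_{k,i}=h/n$ for all $i$ and $Lh\le\frac16$, then every random vector $v$ determined before epoch $k$ satisfies
\[
\E\norm{y_k-v}^2\le\E\norm{y_{k-1}-v}^2-2h\,\E\big[(1-3Lh)\Phi_h(y_{k-1})-\Phi_h(v)\big].
\]
\end{enumerate}
\end{lemma}

The next lemma turns such per-epoch bounds into a bound on the last iterate.

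\begin{lemma}[Tail averages]\label{lem:tail}
Let $\epsilon\ge0$, and for $m\le k\le N$ let $\xi_k\ge0$ and $0<\omega_k\le\omega_N$. Put $W_j:=\sum_{k=j}^N\omega_k$ and $\bar\xi_j:=W_j^{-1}\sum_{k=j}^N\omega_k\xi_k$.
If $(1-\epsilon)\bar\xi_j\le\xi_j$ for all $m\le j<N$, then $\xi_N\le(W_m/\omega_N)^{2\epsilon}\,\bar\xi_m$.
\end{lemma}

One obstacle remains: the smoothed cost changes with the step size. We handle this by rescaling the smoothed costs so that they decrease pointwise from epoch to epoch.

\begin{proposition}\label{prop:upper}
Consider an instance in $\FF_0$ and a monotone schedule with $Lh_1\le\frac16$. Let $m$ be the first epoch with $H_m\ge H_K/2$. Then
\[
\E F(y_K)\le240\,(1+LH_K)^{6Lh_m}\,\frac{\E\norm{y_0}^2+L\nu\sum_{k\le K}h_k^3}{1/L+H_K}.
\]
The same holds for any square-integrable random $y_0$ that is independent of the permutations.
\end{proposition}
\begin{proof}
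Let $B:=\E\norm{y_0}^2+2\rho^2\sum_{k\le K}h_k^3$. Lemma~\ref{lem:smooth} with $v=0$ gives $\E\norm{y_k}^2\le B$ for all $k\le K$.
If $LH_K\le1$, then $\E F(y_K)\le LB/2\le B/(1/L+H_K)$ and we are done. So assume $LH_K>1$, and put $\epsilon:=3Lh_m\le\frac12$.

\emph{A closing inequality.} By \eqref{eq:sqrt} and Cauchy--Schwarz, $F(y)\le(1+Lh_m)\big(F(v)+\norm{y-v}^2/(2h_m)\big)$ for all $y,v$. Hence
\[
0\le\norm{y_K-v}^2-2h_m\big[(1-\epsilon)F(y_K)-F(v)\big].
\]
We treat this as a virtual epoch $K+1$. In this proof only, set $h_{K+1}:=0$, so that $\Phi_{h_{K+1}}=F$. Set $\tau_k:=h_k$ for $k\le K$ and $\tau_{K+1}:=h_m$.
Fix $m\le j\le K$ and let $v$ be determined before epoch $j$. Adding the closing inequality to Lemma~\ref{lem:smooth}(b) for epochs $j,\dots,K$ gives
\begin{equation}\label{eq:sum}
\sum_{k=j}^{K+1}\tau_k\,\E\big[(1-\epsilon)\Phi_{h_k}(y_{k-1})-\Phi_{h_k}(v)\big]\le\tfrac12\E\norm{y_{j-1}-v}^2.
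\end{equation}

\emph{Rescaling.} For $m\le k\le K+1$ let
\[
p_k:=2-\frac{h_k}{h_m}\in[1,2],\qquad\Psi_k:=\frac{\Phi_{h_k}}{p_k}+\rho^2h_mh_k,\qquad\omega_k:=\tau_kp_k.
\]
We claim that $\Psi_k\le\Psi_j$ pointwise for $j\le k$. This is trivial if $h_j=h_k$. Otherwise Lemma~\ref{lem:smooth}(a) and Cauchy--Schwarz give
\[
\frac{\Phi_{h_k}}{p_k}\le\frac{\big(\sqrt{\Phi_{h_j}}+\rho(h_j-h_k)\big)^2}{p_j+(h_j-h_k)/h_m}\le\frac{\Phi_{h_j}}{p_j}+\rho^2h_m(h_j-h_k),
\]
which is the claim. Put $\xi_k:=\E\Psi_k(y_{k-1})$. Since $\epsilon\rho^2h_mh_k\ge0$, the $k$-th summand of \eqref{eq:sum} is at least $\omega_k[(1-\epsilon)\xi_k-\E\Psi_k(v)]$. In the notation of Lemma~\ref{lem:tail} with $N=K+1$, we obtain
\begin{equation}\label{eq:tail}
(1-\epsilon)\bar\xi_j\le\E\Psi_j(v)+\frac{\E\norm{y_{j-1}-v}^2}{2W_j}.
\end{equation}

\emph{Conclusion.} Taking $v=y_{j-1}$ in \eqref{eq:tail} gives $(1-\epsilon)\bar\xi_j\le\xi_j$.
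Next take $j=m$ and $v=0$. We have $W_m\ge H_K-H_{m-1}\ge H_K/2$. Also $h_m^2H_m\le\sum_{k\le m}h_k^3$, so $\Psi_m(0)\le2\rho^2h_m^2\le2B/H_K$. Thus $\bar\xi_m\le6B/H_K$.

Finally, $\omega_k\le2h_m=\omega_{K+1}$ and $W_m/\omega_{K+1}\le1+H_K/h_m\le(1+LH_K)/(Lh_m)$.
Since $t^{-6t}\le e^{6/e}<10$ for $t>0$, Lemma~\ref{lem:tail} yields
\[
\E F(y_K)=2\xi_{K+1}\le120\,(1+LH_K)^{6Lh_m}B/H_K.
\]
The claim follows from $1/L+H_K\le2H_K$.
\end{proof}

\section{A converse for arbitrary step sizes}\label{sec:converse}
Proposition~\ref{prop:upper} charges $L\nu h_k^3$ to the squared distance in epoch $k$.
The next lemma shows that one instance can collect essentially all these charges, even when the masses span many scales and the steps vary within epochs.

\begin{lemma}[Accumulated drift]\label{lem:drift}
Fix any schedule and $1\le m\le K$, and let $M:=H_K-H_{m-1}$. Let $\lambda>0$ satisfy
\begin{equation}\label{eq:lambda}
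\mu\le\lambda\le L/2,\qquad\lambda M\le\tfrac1{250},\qquad\lambda\eta_{k,i}\le\tfrac12\ \text{ for all $k\le K$ and all $i$}.
\end{equation}
Let $0<\ell\le L/2$, and let $\KK\subseteq\{m,\dots,K\}$ be a set of epochs with $0<h_k\le1/\ell$.
For $j\in\mathbb Z$, let $M_j$ be the mass of the group $\{k\in\KK:4^j\le h_k<4^{j+1}\}$. Then
\[
R_K(\FF_\mu)\gtrsim\lambda\,\ell\,\nu\sum_j16^jM_j\min\{1,\ell M_j\}.
\]
\end{lemma}

\begin{corollary}\label{cor:window}
If \eqref{eq:lambda} holds and $LM\ge1$, then $R_K(\FF_\mu)\gtrsim\lambda M\nu\,\bar h\min\{1,L\bar h\}$, where $\bar h:=M/K$.
\end{corollary}
\begin{proof}
Group all epochs in $\{m,\dots,K\}$ of positive mass as in Lemma~\ref{lem:drift}, and let $4^{j_0}\le\bar h/2<4^{j_0+1}$.
The groups $j\ge j_0$ have total mass at least $M/2$. Hence $M_j\ge2^{-i-2}M$ for some $j=j_0+i$ with $i\ge0$.
Apply Lemma~\ref{lem:drift} to this group alone, with $\ell=\min\{L/2,4^{-j-1}\}$.
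From $M_j\ge4^j$ and $LM\ge1$ we get $\ell M_j\ge2^{-i-3}$. Also $\ell16^j\gtrsim4^i\bar h\min\{1,L\bar h\}$. In the product the powers of $2^i$ cancel.
\end{proof}

For one curvature $\lambda$, the steps of an epoch can be chosen so that $Pw_k(\lambda)=0$, and then the noise in \eqref{eq:scalar} vanishes. This cannot be done for two curvatures at once.

\begin{lemma}[Two curvatures]\label{lem:two}
If $\lambda>0$ and $2\lambda\eta_{k,i}\le1$ for all $i$, then
\[
\max\big\{\norm{Pw_k(\lambda)},\norm{Pw_k(2\lambda)}\big\}\ge\frac{\min\{1,\lambda h_k\}^2}{128\,\lambda\sqrt n}.
\]
\end{lemma}

\section{Tight convergence rates}
\subsection{Tight convergence rate for a given schedule}

\begin{theorem}[Risk of a given schedule]\label{thm:every}
Let $h^\circ:=\min\{1/L,D/\sqrt\nu\}$ and $K\ge1$.
\begin{enumerate}
\item[(a)] Every schedule satisfies
\[
R_K(\FF_0)\gtrsim\frac{D^2+L\nu\sum_{k\le K:\,h_k\le h^\circ}h_k^3}{1/L+H_K}.
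\]
\item[(b)] Every monotone schedule with $h_k\le1/(6L\log(k+2))$ for all $k\le K$ satisfies
\[
R_K(\FF_0)\lesssim\frac{D^2+L\nu\sum_{k\le K}h_k^3}{1/L+H_K}.
\]
\end{enumerate}
If the schedule in (b) also has $h_1\le D/\sqrt\nu$, the two bounds coincide up to a universal constant.
\end{theorem}
\begin{proof}
(a) Take $m=1$ and $\lambda=1/(250(1/L+H_K))$, which satisfy \eqref{eq:lambda} with $\mu=0$. By \eqref{eq:Q}, $R_K(\FF_0)\gtrsim\lambda D^2$.
Apply Lemma~\ref{lem:drift} with $\ell=L/2$ and $\KK=\{k\le K:0<h_k\le h^\circ\}$.
We have $\ell M_j\min\{1,\ell M_j\}\ge\ell M_j-1$, and the sum of $16^j$ over the nonempty groups is at most $\frac{16}{15}(h^\circ)^2\le\frac{16}{15}D^2/\nu$. Therefore
\[
R_K(\FF_0)\gtrsim\lambda\Big(\frac{L\nu}{32}\sum_{k\in\KK}h_k^3-\frac{16}{15}D^2\Big).
\]
Adding a constant multiple of the first bound proves (a).

(b) In Proposition~\ref{prop:upper} we have $LH_K\le2LH_m\le m/3$ and $6Lh_m\le1/\log(m+2)$. Hence $(1+LH_K)^{6Lh_m}\le e$.
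\end{proof}

In particular, every constant step $\eta\le1/(6nL\log(K+2))$ gives last-iterate error $O(D^2/(\eta nK)+\eta^2nL\sigma^2)$.

\subsection{Tight anytime rates for convex costs}
Recall that $R_K^*=(L\nu D^4/K^2)^{1/3}$.

\begin{theorem}[Convex costs]\label{thm:convex}
Fix $n,L,\sigma,D$.
\begin{enumerate}
\item[(a)] For all sufficiently large $K$, the infimum of $R_K(\FF_0)$ over all schedules is $\asymp R^*_K$, and a constant step size depending on $K$ attains this order.
\item[(b)] Let $\varphi:\mathbb N\to[1,\infty)$ be non-decreasing with $\varphi(K)=o(K^{2/3})$. A schedule with $R_K(\FF_0)=O(\varphi(K)K^{-2/3})$ as $K\to\infty$ exists if and only if
\[
\Sigma:=\sum_{K\ge1}\frac1{K\varphi(K)^3}<\infty.
\]
In that case, one monotone schedule satisfies, for all $K\ge1$,
\begin{equation}\label{eq:anytime}
R_K(\FF_0)\lesssim(1+\Sigma)\Big(\frac{LD^2\log(K+2)}{K}+\varphi(K)R_K^*\Big).
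\end{equation}
\end{enumerate}
\end{theorem}
For example, no schedule attains $K^{-2/3}(\log K)^{1/3}$ at all epochs, whereas $K^{-2/3}(\log K)^{1/3}\log\log K$ is attained.

\begin{proof}
(a) For large $K$, the constant mass $h=(D^2/(L\nu K))^{1/3}$ meets the condition of Theorem~\ref{thm:every}(b), which gives $R_K\lesssim R_K^*$.
Now take any schedule. If $LH_K<1$, Theorem~\ref{thm:every}(a) gives $R_K\gtrsim LD^2$.
Otherwise combine it with Corollary~\ref{cor:window} for $m=1$ and $\lambda=1/(250(1/L+H_K))$:
\[
R_K\gtrsim\frac{D^2}{H_K}+\frac{\nu H_K}{K}\min\Big\{1,\frac{LH_K}{K}\Big\}\gtrsim\min\big\{D\sqrt{\nu/K},\,R_K^*\big\}.
\]
For large $K$, both $LD^2$ and $D\sqrt{\nu/K}$ exceed $R_K^*$.

(b) \emph{Sufficiency.} Take the monotone schedule
\begin{equation}\label{eq:schedule}
h_k=\min\Big\{\frac1{6L\log(k+2)},\ \frac1{\varphi(k)}\Big(\frac{D^2}{L\nu k}\Big)^{1/3}\Big\}.
\end{equation}
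Then $L\nu\sum_kh_k^3\le D^2\Sigma$ and $H_K\ge Kh_K$, so Theorem~\ref{thm:every}(b) gives \eqref{eq:anytime}.

\emph{Necessity.} Suppose that a schedule has $R_K=O(\varphi(K)K^{-2/3})$. In particular, $R_K\to0$.
If $h_K>0$, apply Lemma~\ref{lem:two} with $\lambda=\frac12\min\{L,1/h_K\}$ and keep only the last term of \eqref{eq:scalar}, which needs no condition on earlier steps.
This gives $R_K\gtrsim\nu h_K\min\{1,Lh_K\}^3$. Hence $h_K\to0$, and only finitely many epochs have $h_k>h^\circ$.

Put $d_0:=(1/L+h_1)^3$ and $d_i:=\sum_{2^{i-1}<k\le2^i}h_k^3$ for $i\ge1$. Let
\[
E_j:=\sum_{i=0}^jd_i,\qquad t_j:=2^{-2j/3}(1/L+H_{2^j}).
\]
At $K=2^j$, the numerator in Theorem~\ref{thm:every}(a) is at least $E_j$ times a positive constant independent of $j$, because only finitely many epochs are excluded. Thus $1/\varphi(2^j)=O(t_j/E_j)$.
H\"older's inequality on each dyadic block gives $t_j\le\sum_{i\le j}2^{-2(j-i)/3}d_i^{1/3}$. Jensen's inequality then gives $t_j^3\lesssim\sum_{i\le j}2^{-2(j-i)/3}d_i$. Since $E_j$ is non-decreasing,
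\[
\sum_{j\ge0}\frac{t_j^3}{E_j^3}\lesssim\sum_{i\ge0}\frac{d_i}{E_i^3}\le\frac1{d_0^2}+\int_{d_0}^\infty\frac{dx}{x^3}<\infty.
\]
Therefore $\Sigma\le\sum_{j\ge0}\varphi(2^j)^{-3}<\infty$.
\end{proof}

\begin{remark}
The loss in (b) is caused entirely by drift away from the initial point.
Suppose that the output of each epoch is projected onto the ball of radius $D$ around $y_0$.
Lemma~\ref{lem:smooth}(b) still holds for $v$ in that ball, so Proposition~\ref{prop:upper} still holds.
Use \eqref{eq:schedule} with $\varphi\equiv1$, and apply the proposition to the epochs $K/2<k\le K$, which start within distance $2D$ of $x^*$.
The error is then $O(LD^2\log(K+2)/K+R_K^*)$ for all $K$.
\end{remark}

\subsection{Tight anytime rate for strongly convex costs}

\begin{theorem}[Strongly convex costs]\label{thm:strong}
Let $\mu>0$.
\begin{enumerate}
\item[(a)] There are a monotone schedule and $K_0\lesssim\kappa\log(2\kappa)\log(2+L^2D^2/\nu)$ such that
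\[
R_K(\FF_\mu)\lesssim\frac{L\sigma^2}{\mu^2nK^2}\qquad\text{for all }K\ge K_0.
\]
\item[(b)] If $\kappa\ge512$ and $D^2\ge\nu/\mu^2$, then every schedule with steps at most $2/L$ satisfies
\[
R_K(\FF_\mu)\gtrsim\frac{\sigma^2}{\mu nK}\min\Big\{1,\frac\kappa K\Big\}\qquad\text{for all }K\ge1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $A:=648L\nu/\mu^3$, $k_0:=\lceil72\kappa\log(1+24\kappa)\rceil$ and $k_1:=\lceil k_0\log(1+D^2k_0^2/A)\rceil$. Take
\[
h_k=\frac{12}{\mu t_k},\qquad t_k:=\max\{k_0,k-k_1\},\qquad K_0:=2(k_0+k_1).
\]
Then $Lh_k\le\frac16$. The number $K_0$ has the stated order because $D^2k_0^2/A\lesssim L^2D^2/\nu$.

Lemma~\ref{lem:smooth}(a) gives $\Phi_h(y)\ge\frac12F(y)-\rho^2h^2\ge\frac\mu4\norm y^2-\rho^2h^2$. By Lemma~\ref{lem:smooth}(b) with $v=0$, the numbers $\Delta_k:=\E\norm{y_k}^2$ therefore obey the Chung-type recursion
\[
\Delta_k\le\Big(1-\frac{\mu h_k}4\Big)\Delta_{k-1}+3\rho^2h_k^3=\Big(1-\frac3{t_k}\Big)\Delta_{k-1}+\frac A{t_k^3}.
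\]
It follows that $\Delta_{k_1}\le D^2e^{-3k_1/k_0}+A/(3k_0^2)\le2A/k_0^2$.
We have $t_{k-1}\ge t_k-1$, and $(1-3/t)(t-1)^{-2}+t^{-3}\le t^{-2}$ for $t\ge3$. By induction, $\Delta_k\le2A/t_k^2$ for all $k\ge k_1$.

Let $K\ge K_0$ and $t:=K-k_1$, so that $t\ge\max\{2k_0,K/2\}$. Put $K':=k_1+\lfloor t/2\rfloor$, and apply Proposition~\ref{prop:upper} to epochs $K'+1,\dots,K$, started from $y_{K'}$.
Their masses lie in $[12/(\mu t),24/(\mu t)]$, and their total mass lies in $[6/\mu,24/\mu]$.
The power in the proposition is thus at most $(1+24\kappa)^{72\kappa/k_0}\le e$. Hence
\[
\E F(y_K)\lesssim\mu\Big(\Delta_{K'}+\frac{L\nu}{\mu^3t^2}\Big)\lesssim\frac{L\nu}{\mu^2K^2}.
\]

(b) If $\mu H_K<\frac1{500}$, then \eqref{eq:Q} with $\lambda=\mu$ gives $R_K\gtrsim\mu D^2\ge\nu/\mu$.
Otherwise let $m$ be the last epoch for which $M=H_K-H_{m-1}$ satisfies $\mu M\ge\frac1{500}$. Then $LM\ge1$.
If $\mu M\le\frac1{250}$, Corollary~\ref{cor:window} with $\lambda=\mu$ gives the claim.
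If not, then $\mu h_m\ge\frac1{500}>\mu(H_K-H_m)$. In that case Lemma~\ref{lem:two} and the $m$-th term of \eqref{eq:Q}, at curvature $\mu$ or $2\mu$, give $R_K\gtrsim\nu/\mu$.
\end{proof}

Part (b) includes schedules designed for the given $K$. So, under its assumptions, knowing $K$ gains only a constant factor once $K\ge K_0$.

\subsection{Tight anytime rate for quadratic costs}
For quadratics the conclusion is the opposite. The proof is in Appendix~\ref{app:quad}.

\begin{theorem}[Quadratics with a common Hessian]\label{thm:quad}
Let $\mu>0$, $\kappa\ge512$ and $D^2\ge\nu/\mu^2$.
\begin{enumerate}
\item[(a)] Every schedule with steps at most $2/L$ satisfies $R_K(\QQ_\mu)\gtrsim\sigma^2/(\mu nK^3)$ for all $K$. Moreover, for every integer $N\ge2$ there is $K\in[N,N^4]$ with
\[
R_K(\QQ_\mu)\gtrsim\frac{\sigma^2}{\mu nK^3}\min\{K,\kappa\}^2.
\]
\item[(b)] If $n\ge2\kappa$, both bounds are attained up to constants for all $K\ge\mu^2D^2/\nu$, with steps at most $1/L$. The first is attained by a schedule that depends on $K$, and the second by $\eta_{k,i}=2/(\mu nk)$.
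\end{enumerate}
\end{theorem}
The lower bounds carry over to all sums of convex quadratics. The upper bounds are claimed only for $\QQ_\mu$.

\section{Proofs of the lemmas (Lemmas~\ref{lem:smooth}--\ref{lem:two})}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:smooth}}
(a) By \eqref{eq:sqrt}, Minkowski's inequality and \eqref{eq:var}, the square of the left-hand side is at most
\[
\frac L2\cdot\frac{(h-h')^2}{n^2}\cdot\frac{(n+1)\sigma^2}{6}\le\rho^2(h-h')^2.
\]

(b) Fix $\pi=\pi_k$ and write $\eta=h/n$. Let $z_i:=x_{k,i}+\eta S_i$ and $\phi_i(z):=g_{\pi(i)}(z-\eta S_{i-1})$. Since $S_0=S_n=0$,
\[
z_0=y_{k-1},\qquad z_n=y_k,\qquad z_i=z_{i-1}-\eta\nabla\phi_i(z_{i-1}).
\]
Each $\phi_i$ is convex, nonnegative and $L$-smooth. By convexity and \eqref{eq:sqrt},
\[
\norm{z_i-v}^2\le\norm{z_{i-1}-v}^2-2\eta\big[(1-L\eta)\phi_i(z_{i-1})-\phi_i(v)\big].
\]
Summing over $i$ and writing $a:=\frac1n\sum_i\phi_i(z_{i-1})$ gives
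\begin{equation}\label{eq:path}
\norm{y_k-v}^2\le\norm{y_{k-1}-v}^2-2h\Big[(1-L\eta)a-\frac1n\sum_i\phi_i(v)\Big].
\end{equation}
By \eqref{eq:sqrt} and Cauchy--Schwarz, $\norm{z_{i-1}-z_0}\le\eta\sum_j\sqrt{2L\phi_j(z_{j-1})}\le h\sqrt{2La}$. Using \eqref{eq:sqrt} once more, with Minkowski's inequality,
\[
\Big(\frac1n\sum_i\phi_i(y_{k-1})\Big)^{1/2}\le\sqrt a+\sqrt{L/2}\;h\sqrt{2La}=(1+Lh)\sqrt a.
\]
Insert this into \eqref{eq:path} and use $(1-L\eta)(1+Lh)^{-2}\ge1-3Lh$.
Since $\pi_k$ is independent of $(y_{k-1},v)$, taking expectations turns $\frac1n\sum_i\phi_i$ into $\Phi_h$ at both points.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}
For $j<N$, the hypothesis gives $W_{j+1}\bar\xi_{j+1}=W_j\bar\xi_j-\omega_j\xi_j\le(W_{j+1}+\epsilon\omega_j)\bar\xi_j$.
The number $x=\omega_j/W_{j+1}$ lies in $[0,1]$, so $1+\epsilon x\le e^{\epsilon x}\le(1+x)^{2\epsilon}$.
Thus $\bar\xi_{j+1}\le(W_j/W_{j+1})^{2\epsilon}\bar\xi_j$. Iterate this bound and use $\bar\xi_N=\xi_N$.\qed

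\subsection{Proof of Lemma~\ref{lem:drift}}
Write $\eta_k=(\eta_{k,1},\dots,\eta_{k,n})$. Call an epoch $k\in\KK$ \emph{flat} if $\norm{P\eta_k}\le h_k/(100\sqrt n)$.
Let $J$ be the set of nonempty groups in which the flat epochs carry at least half of the mass.
It suffices to prove the bound separately for the sum over $j\notin J$ and the sum over $j\in J$.

\paragraph{Step 1: groups outside $J$.}
If $k$ is not flat, then $\norm{\eta_k}\le\norm{P\eta_k}+h_k/\sqrt n\le101\norm{P\eta_k}$.
Also $|w_{k,i}(\lambda)-\eta_{k,i}|\le\lambda h_k\eta_{k,i}\le\eta_{k,i}/250$. Hence $\norm{Pw_k(\lambda)}\ge\frac12\norm{P\eta_k}\ge h_k/(200\sqrt n)$.
By \eqref{eq:Q} and $\ell h_k\le1$,
\[
R_K(\FF_\mu)\gtrsim\lambda\nu\sum_{k\in\KK\text{ not flat}}h_k^2\ \ge\ \frac12\lambda\ell\nu\sum_{j\notin J}16^jM_j.
\]

\paragraph{Step 2: the instance for the groups in $J$.}
The variable is $x=(z,u)\in\re\times\re^J$. For $j\in J$ let
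\[
a_j:=\frac{4^j\sqrt\nu}{4320},\qquad s_j:=\min\{1,(\ell M_j)^{-1/2}\}.
\]
Define a convex function $\Gamma$ and its Moreau envelope $G$ by
\[
\Gamma(z,u):=\ell\sum_{j\in J}a_j\big(|z|-a_j-s_ju_j\big)_+,\qquad G(x):=\min_{x'}\Big\{\Gamma(x')+\frac\ell2\norm{x-x'}^2\Big\}.
\]
The envelope is convex and $\ell$-smooth, and $\nabla G(x)=\ell(x-x')\in\partial\Gamma(x')$, where $x'=(z',u')$ is the minimizer~\cite{Mor}. Take
\[
f_i(x):=G(x)+\frac\lambda2\norm x^2+\sigma\zeta_iz,\qquad y_0:=0.
\]
We have $G\ge0=G(0)$ and $\ell+\lambda\le L$. So this instance lies in $\FF_\mu$, with $x^*=0$ and $F(x)\ge\frac\lambda2\norm x^2$.

Suppose that $u\ge0$ coordinatewise. The inclusion $\ell(x-x')\in\partial\Gamma(x')$ provides numbers $\theta_j\in[0,1]$ with $u_j'=u_j+a_js_j\theta_j$. Here $\theta_j=1$ if $|z'|>a_j+s_ju_j'$, and $\theta_j=0$ if $|z'|<a_j+s_ju_j'$.
In particular $u'\ge0$, and $\theta_j>0$ forces $|z'|\ge a_j$.
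The first coordinate of the inclusion then reads $z=z'+\operatorname{sign}(z')\sum_ja_j\theta_j$.
Distinct $a_j$ differ by a factor of at least $4$, so $\sum_ja_j\theta_j\le\frac43|z'|$ and $|z'|\ge\frac37|z|$. We conclude that
\begin{equation}\label{eq:grad}
|\partial_zG|\le\ell|z|,\qquad\partial_{u_j}G=-\ell a_js_j\theta_j,\qquad\theta_j=1\ \text{ if }|z|\ge6a_j\text{ and }s_ju_j\le a_j/2.
\end{equation}
The last claim holds because in that case $|z'|\ge\frac{18}7a_j>\frac52a_j\ge a_j+s_ju_j'$.
A step of size $\eta$ therefore acts by
\begin{equation}\label{eq:ratchet}
u_j\leftarrow(1-\lambda\eta)u_j+\eta\,\ell a_js_j\theta_j.
\end{equation}
By induction, $u\ge0$ during the first $K$ epochs.

\paragraph{Step 3: the coordinate $z$ spends a constant fraction of a flat epoch away from zero.}
Consider a flat epoch with steps $\eta_1,\dots,\eta_n$, mass $h$ and permutation $\pi$, and condition on the past.
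Let $z_0,\dots,z_n$ be the first coordinates of its iterates. Put
\[
r:=h\sqrt\nu,\qquad T_i:=\sum_{t\le i}\zeta_{\pi(t)},\qquad U_i:=\sigma\sum_{t\le i}\eta_t\zeta_{\pi(t)}.
\]
Let $I\in\{0,\dots,n-1\}$ be independent of $\pi$, with $\Pr(I=i)=\eta_{i+1}/h$. We claim that, for a universal $p>0$ and every $z_0$,
\begin{equation}\label{eq:anti}
\Pr\big(|z_I|\ge r/720\big)\ge p.
\end{equation}

First let $I_0$ be uniform on $\{0,\dots,n-1\}$ and independent of $\pi$. By \eqref{eq:var}, $\E T_{I_0}^2\ge(n^2-1)/(6n)\ge n/8$.
The mean of a continuous convex function of a sum sampled without replacement is at most its mean under sampling with replacement~\cite[Theorem 4]{Hoe}. Hence $\E T_i^4\le3i^2$ and $\E T_{I_0}^4\le n^2$.
H\"older's inequality gives $\E|T_{I_0}|\ge(n/8)^{3/2}/n\ge\sqrt n/23$.

By flatness, the laws of $I$ and $I_0$ are within $\frac1{100}$ in $\ell_1$. Since $\E|T_i|\le\sqrt n$, we get $\E|T_I|\ge(\frac1{23}-\frac1{100})\sqrt n$.
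Flatness and \eqref{eq:var} also give $\E|U_i-\sigma hT_i/n|\le\sqrt2\,r/100$ and $\E U_i^2\le4r^2$. Thus
\[
\E|U_I|\ge\Big(\frac1{23}-\frac{1+\sqrt2}{100}\Big)r\ge\frac r{60}.
\]

By \eqref{eq:grad}, $|\partial_zF|\le(\ell+\lambda)|z|\le2|z|/h$. Therefore
\begin{equation}\label{eq:gron}
|z_i-(z_0-U_i)|\le\frac2h\sum_{t\le i}\eta_t|z_{t-1}|.
\end{equation}
The right-hand side has mean at most $2\E|z_I|$, and the law of $U_I$ is symmetric. Hence
\[
3\E|z_I|\ge\E|z_0-U_I|=\E\max\{|z_0|,|U_I|\}\ge\frac{|z_0|+r}{120}.
\]
On the other hand, taking $L^2$ norms in \eqref{eq:gron} and applying the discrete Gr\"onwall inequality gives $(\E z_i^2)^{1/2}\le e^2(|z_0|+2r)$ for all $i$.
The Paley--Zygmund inequality $\Pr(|z_I|\ge\frac12\E|z_I|)\ge(\E|z_I|)^2/(4\E z_I^2)$ now proves \eqref{eq:anti}.

\paragraph{Step 4: the coordinates $u_j$ record this time.}
Let $X_j$ be the total size of the steps, in the epochs of group $j$, that start from a point with $|z|\ge6a_j$. Clearly $X_j\le M_j$.
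In group $j$ we have $r/720\ge6a_j$, so \eqref{eq:anti} gives $\E X_j\ge pM_j/2$.

Over any range of steps within epochs $m,\dots,K$, the product of the factors $1-\lambda\eta$ is at least $1-\lambda M\ge\frac12$. We distinguish two cases in \eqref{eq:ratchet}.
\begin{itemize}
\item If $s_ju_j\le a_j/2$ throughout these epochs, then by \eqref{eq:grad} the final value of $u_j$ is at least $\frac12\ell a_js_jX_j$.
\item Otherwise the final value is at least $a_j/(4s_j)$. This is at least $\frac14\ell a_js_jM_j$, because $\ell s_j^2M_j\le1$.
\end{itemize}
In both cases the final value is at least $\frac14\ell a_js_jX_j$. By Jensen's inequality and $\ell s_j^2M_j=\min\{1,\ell M_j\}$,
\[
\E F(y_K)\ge\frac\lambda2\sum_{j\in J}\Big(\frac p8\,\ell a_js_jM_j\Big)^2\gtrsim\lambda\ell\nu\sum_{j\in J}16^jM_j\min\{1,\ell M_j\}.
\]
Together with Step 1, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:two}}
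Drop the index $k$ and assume $h>0$. Let $w=w(\lambda)$, $w'=w(2\lambda)$ and $V=\max\{\norm{Pw},\norm{Pw'}\}$.
Put $\theta:=1-\prod_i(1-\lambda\eta_i)$, so that $\frac12\min\{1,\lambda h\}\le\theta\le1$.
By telescoping, $\bar w=\theta/(\lambda n)$ and $\bar w'\ge\theta/(2\lambda n)$.

Write $w_i'=q_iw_i$, where $q_i:=\prod_{j>i}\frac{1-2\lambda\eta_j}{1-\lambda\eta_j}\in[0,1]$.
Then $\bar wq_i=w_i'-q_i(Pw)_i$, and so $\norm{Pq}\le2V/\bar w$.
On the other hand, for $i\ge2$,
\[
q_i-q_{i-1}=\frac{\lambda\eta_iq_i}{1-\lambda\eta_i}\ge\lambda w_i'.
\]
To compare these two facts, let $t_i:=i-\frac{n+1}2$ and $d_i:=\sum_{j\ge i}t_j=\frac12(i-1)(n-i+1)$.
Then $d_1=0$, $0\le d_i\le n^2/8$, and $\sum_id_i=\norm t^2=n(n^2-1)/12\in[n^3/16,n^3/12]$. Summation by parts gives
\[
\frac{\lambda n^{5/2}V}{\sqrt3\,\theta}\ge\norm t\,\norm{Pq}\ge\inp tq=\sum_{i\ge2}d_i(q_i-q_{i-1})\ge\lambda\inp d{w'}\ge\frac{\theta n^2}{32}-\frac{\lambda n^{5/2}V}8.
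\]
Since $\frac1{\sqrt3}+\frac\theta8\le1$, we obtain $V\ge\theta^2/(32\lambda\sqrt n)$.\qed

\section{Conclusion}
For small non-increasing steps, the last iterate of without-replacement SGD obeys the classical bound for the averaged iterate, and that bound is tight schedule by schedule.
Under the assumptions of Theorems~\ref{thm:convex}--\ref{thm:quad}, not knowing the number of epochs costs slightly more than $(\log K)^{1/3}$ on convex costs, a constant on strongly convex costs, and $\min\{K,\kappa\}^2$ on quadratics with a common Hessian.
Our upper bounds for non-quadratic costs need steps below $1/(nL)$ by a logarithmic factor.
We do not determine the exact last-iterate error for larger steps, or the best anytime error before epoch $K_0$ in Theorem~\ref{thm:strong}.

\appendix
\section{Details for quadratic costs}\label{app:quad}
\subsection{Proof of Theorem~\ref{thm:quad}(a)}
For $\mu\le\lambda\le L/8$, the bound \eqref{eq:Q} applies at both $\lambda$ and $2\lambda$. Averaging the two bounds and using Lemma~\ref{lem:two} gives
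\begin{equation}\label{eq:Q2}
R_K(\QQ_\mu)\gtrsim Y_K(\lambda):=\lambda D^2e^{-8\lambda H_K}+\frac\nu\lambda\sum_{k\le K}e^{-8\lambda(H_K-H_k)}\min\{1,\lambda h_k\}^4.
\end{equation}
If $\mu H_K\le1$, then $Y_K(\mu)\gtrsim\mu D^2\ge\nu/\mu$.
Otherwise let $m$ be the last epoch with $\mu(H_K-H_{m-1})>1$. Then $\mu(H_K-H_k)\le1$ for all $m\le k\le K$, and $\sum_{k=m}^K\min\{1,\mu h_k\}\ge1$.
By Jensen's inequality, the sum of the fourth powers of these terms is at least $K^{-3}$. In both cases
\begin{equation}\label{eq:Y}
Y_K(\mu)\gtrsim\frac\nu{\mu K^3},
\end{equation}
which proves the first claim.

For the second claim, suppose first that $8\mu(H_{N^4}-H_N)\le\log N$. Then $Y_{N^4}(\mu)\ge Y_N(\mu)/N\gtrsim\nu/(\mu N^4)$ by \eqref{eq:Y}, so $K=N^4$ works.

Otherwise split $(N,N^4]$ into $\lceil3\log_2N\rceil\le8\log N$ blocks $(t,t']$ with $t'\le2t$. One of them has mass at least $1/(64\mu)$.
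Call an epoch of this block \emph{long} if $h_k\ge h:=1/(128\mu t)$. The block has at most $t$ epochs, so the long ones carry at least half of its mass.
Let $\lambda:=\min\{L/8,1/h\}$, which is at least $\mu$.
\begin{itemize}
\item Suppose that some epoch $K$ of the block has $\lambda h_K\ge1$. Then $Y_K(\lambda)\ge\nu/\lambda\ge\nu h$.
\item Suppose that $\lambda h_k<1$ throughout the block. Since a long epoch exists, $\lambda=L/8$. Since $\kappa\ge512$, the block has mass at least $1/\lambda$.
Cut it greedily into consecutive pieces with masses in $[1/\lambda,3/\lambda]$, merging the remainder into the last piece.
In some piece the long epochs carry at least half of the mass. At the last epoch $K$ of that piece,
\[
Y_K(\lambda)\gtrsim\nu\lambda^3\sum_{k\text{ long, in the piece}}h_k^4\ \ge\ \nu\lambda^3h^3\cdot\frac1{2\lambda}\gtrsim\nu L^2h^3.
\]
\end{itemize}
In both cases $K>t$, so $h\ge1/(128\mu K)$. Hence $R_K(\QQ_\mu)\gtrsim\frac\nu{\mu K}\min\{1,\kappa^2/K^2\}$.\qed

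\subsection{Proof of Theorem~\ref{thm:quad}(b)}
Both schedules are constant within epochs and use $h_k=2/(\mu k)$ for $k\le K':=\lfloor K/2\rfloor$.
The anytime schedule continues with the same formula. The schedule that knows $K$ uses $h_k=\beta(K+1-k)^2$ for $K'<k\le K$, where $\beta:=1/(\mu K^3)$.
In both cases the steps are at most $2/(\mu n)\le1/L$, and $H_K-H_{K'}\ge1/(24\mu)$.

Diagonalize the common Hessian and apply \eqref{eq:scalar} to each coordinate. This gives
\[
R_K(\QQ_\mu)\le D^2\sup_{\mu\le\lambda\le L}\lambda e^{-2\lambda H_K}+\sigma^2\sup_{\mu\le\lambda\le L}\sum_{k\le K}e^{-2\lambda(H_K-H_k)}\lambda\norm{Pw_k(\lambda)}^2.
\]
The entries of $w_k(\lambda)$ lie in $[0,h_k/n]$, are within $\lambda h_k^2/n$ of $h_k/n$, and sum to at most $1/\lambda$. Therefore
\[
\lambda\norm{Pw_k(\lambda)}^2\le\frac{h_k}n\min\{1,\lambda h_k\}^3.
\]

\emph{The initial point and the epochs $k\le K'$.} Write $\lambda=x\mu$ with $x\ge1$. For $0\le k\le K'$,
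\[
e^{-2\lambda(H_K-H_k)}\le e^{-x/12}\Big(\frac{k+1}{K'+1}\Big)^4.
\]
These terms contribute at most a constant times $xe^{-x/12}\mu D^2/K^4$ and $x^3e^{-x/12}\nu/(\mu K^3)$, respectively. Both are $O(\nu/(\mu K^3))$ when $K\ge\mu^2D^2/\nu$.

\emph{The epochs $k>K'$, anytime schedule.} Here $h_k\le\bar h:=4/(\mu K)$. By telescoping,
\[
\sum_k\min\{1,\lambda h_k\}e^{-2\lambda(H_K-H_k)}\le2\sum_k(1-e^{-\lambda h_k})e^{-\lambda(H_K-H_k)}\le2.
\]
So these epochs contribute at most $2\nu\bar h\min\{1,L\bar h\}^2\lesssim\frac\nu{\mu K^3}\min\{K,\kappa\}^2$.

\emph{The epochs $k>K'$, $K$ known.} Epoch $K$ contributes at most $\nu\beta$. For $j=K+1-k\ge2$ we have $H_K-H_k\ge\beta j^3/24$. With $s:=\lambda\beta$, the other epochs contribute at most
\[
\nu\beta\,s^3\sum_{j\ge2}j^8e^{-sj^3/12}\le2^8\nu\beta\,s^3\int_0^\infty t^8e^{-st^3/12}\,dt\lesssim\nu\beta=\frac{\nu}{\mu K^3}.
\]
This proves both bounds.\qed

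\end{document}
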